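\documentclass[aip,cha,11pt,onecolumn]{revtex4-2}

\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amsthm,amssymb}

\newcommand{\W}{\mathcal{W}}
\newcommand{\U}{\mathcal{U}}
\newcommand{\Seff}{S_{\mathrm{eff}}}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\adj}{adj}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{cor}{Corollary}

\begin{document}

\title{Linear stability of lossy power grids: An exact hermitian criterion under an explicit dominance condition}
\author{Claude}
\date{Autonomous unpublished manuscript}


\begin{abstract}
In a lossless power grid, linear stability is equivalent to the definiteness of a hermitian matrix.
For the third-order machine model with Ohmic losses, such a criterion has been proposed to leading order in the losses.
This article proves an exact version for arbitrary topologies, machines and lines, under two explicit hypotheses.
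First, a number $\chi$, the product of the spread of the inertia-to-damping ratios and the scaled gradient of the losses, is below one.
Second, the hermitian part of the scaled reduced Jacobian dominates the anti-hermitian part by a factor $\kappa$ on the complement of one mode.
Then Hopf bifurcations are excluded, and the equilibrium is stable if and only if a rank-one correction of the hermitian part is definite.
The factor $\kappa$ is best possible if $\chi=0$ or if the inertia lies below an explicit bound, and no factor suffices for $\chi>1$.
The result also corrects the leading-order criterion for unequal damping, and it extends, with a cruder factor, to a general class of inverter controls.
\end{abstract}

\maketitle

\begin{quotation}
An operating point of a lossless grid is stable when it is a strict, non-degenerate minimum of an energy.
Resistance adds forces that derive from no energy and that can sustain growing oscillations.
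It is tempting to discard these forces and to keep only the symmetric part of the linearised equations.
This article determines a range in which the resulting error can be computed in closed form.
Provided that the machines are sufficiently alike or the marginal losses are moderate, a sustained oscillation needs a whole plane of perturbations on which the resistive forces compete with the restoring forces.
One soft mode is not enough.
A symmetric matrix therefore remains decisive up to and across a stability boundary at which a single mode softens.
\end{quotation}

\section{Introduction}\label{sec:I}

Power grids are increasingly operated close to their limits, and a growing share of generation is connected at voltage levels where resistance matters.
Both developments call for stability criteria that include losses and that locate the stability boundary exactly.

For lossless networks such criteria are available.
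Sharafutdinov \textit{et al.}~\cite{Sharafutdinov} reduced the linear stability of the third-order model to the definiteness of a hermitian matrix.
Necessary and sufficient conditions of the same kind were later obtained for two-axis machines and inverters by Nishino \textit{et al.}~\cite{Nishino}, for swing equations with constant-power loads by Ginzburg-Ganz \textit{et al.}~\cite{Ginzburg}, and for a broad class of inverter controls by Ba\v{c}i\'c \textit{et al.}~\cite{Bacic}.
Each of them rests on the symmetry of the power-flow Jacobian.

Losses break this symmetry and make oscillatory instabilities possible~\cite{Kwatny,GholamiDamping}.
At fixed voltages there are sufficient conditions~\cite{Skar,Groell,GholamiFast,Doerfler}, a spectral test for uniform damping~\cite{Skar,Groell}, and a comparison with lossless systems for small conductances~\cite{Chiang}.
Results with voltage dynamics include those for a uniform ratio of resistance to reactance~\cite{Gorbunov,Niehues}.
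Ishizaki \textit{et al.}~\cite{Ishizaki} characterised the static bifurcations of general lossy grids by a damping-weighted sum of cofactors.
Their analysis leaves Hopf bifurcations aside and thus does not decide stability.

The closest work is that of B\"ottcher, Witthaut and Rydin Gorj\~ao~\cite{Boettcher}.
Their main result, Lemma~5, states that to leading order in the losses the stability of the third-order model is decided by the hermitian part of the reduced Jacobian.
It gives neither an error bound nor a range of validity.

This article replaces the leading-order statement by an exact one.
We assume that a heterogeneity parameter $\chi$ is below one, and that the hermitian part dominates the anti-hermitian part by an explicit factor $\kappa$ on the complement of one mode.
Theorem~\ref{thm:main} then gives a hermitian matrix whose definiteness is necessary and sufficient for stability.
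No uniformity of the lines and no bound on the angles is assumed.
By Theorem~\ref{thm:sharp}, $\kappa$ cannot be lowered if $\chi=0$ or if the inertia is below an explicit bound, and the threshold one for $\chi$ cannot be raised.
We also find that definiteness must be tested on a damping-weighted subspace.
The unweighted subspace of Ref.~\onlinecite{Boettcher} can misplace the boundary already at first order.

Section~\ref{sec:II} recalls the model, and Section~\ref{sec:III} sets up the eigenvalue problem.
Section~\ref{sec:IV} proves the exact criterion and extends it to the devices of Ref.~\onlinecite{Bacic}.
Section~\ref{sec:V} derives explicit forms of the criterion and of its hypotheses.
Section~\ref{sec:VI} examines their tightness on systems of two and three machines, and Section~\ref{sec:VII} concludes.

\section{Modelling lossy power grids}\label{sec:II}

We consider $N\ge2$ synchronous machines in the third-order model~\cite{Machowski,Boettcher}.
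The rotor angle $\delta_j$, frequency $\omega_j$ and transient voltage $E_j$ of machine $j$ obey
\begin{equation}\label{eq:model}
\dot\delta_j=\omega_j,\qquad
M_j\dot\omega_j=P^m_j-D_j\omega_j-P_j,\qquad
T_j\dot E_j=E^f_j-E_j+X_jI_j .
\end{equation}
With $\delta_{j\ell}=\delta_j-\delta_\ell$, the electrical power and the $d$-axis current are
\begin{equation}\label{eq:flows}
\begin{aligned}
P_j&=\sum_{\ell}E_jE_\ell\,(B_{j\ell}\sin\delta_{j\ell}+G_{j\ell}\cos\delta_{j\ell}),\\
I_j&=\sum_{\ell}E_\ell\,(B_{j\ell}\cos\delta_{j\ell}-G_{j\ell}\sin\delta_{j\ell}).
\end{aligned}
\end{equation}
The inertia $M_j$, the damping $D_j$, the relaxation time $T_j$ and the difference $X_j$ of static and transient reactance are positive.
We collect them in diagonal matrices $M,D,T,X$.
The inputs $P_j^m$ and $E_j^f$ are constant.

The conductance matrix $G$ and the susceptance matrix $B$ are real and symmetric, and otherwise arbitrary.
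They may thus include impedance loads eliminated by Kron reduction.
The total dissipated power is
\begin{equation}
P_L=\sum_jP_j=V^\dagger GV,\qquad V_j=E_j\exp(i\delta_j).
\end{equation}

\section{Equilibria and linear stability analysis}\label{sec:III}

\subsection{Linearisation around an equilibrium}

At an equilibrium all machines share one constant frequency, and the voltages are constant.
From now on, angles, voltages and derivatives are evaluated there.
Small perturbations $x=(\xi,\epsilon)\in\mathbb R^{2N}$ of the angles and voltages satisfy $\Psi\ddot x+\Phi\dot x=\Xi x$, where
\begin{equation}
\Psi=\diag(M,0),\qquad \Phi=\diag(D,X^{-1}T),\qquad
\Xi=\frac{\partial(-P,\;I-X^{-1}E)}{\partial(\delta,E)} .
\end{equation}
The matrix $\Xi$ is the reduced Jacobian.
Its hermitian and anti-hermitian parts are denoted by $\Xi_H$ and $\Xi_A$.

We scale the damping to the identity by setting
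\begin{equation}
K=-\Phi^{-1/2}\Xi\Phi^{-1/2},\qquad
\Theta=\diag(\tau_1,\dots,\tau_N,0,\dots,0),\qquad \tau_j=M_j/D_j .
\end{equation}
The characteristic polynomial of the $3N\times3N$ Jacobian of~\eqref{eq:model} is then a positive multiple of $\det Q(\mu)$, with
\begin{equation}
Q(\mu)=\mu^2\Theta+\mu+K .
\end{equation}
Scalars added to matrices stand for multiples of the identity.
We write $|\cdot|$ for the Euclidean norm and $\|\cdot\|$ for the induced matrix norm.
The compression of a matrix $A$ to a subspace $\mathcal V$, that is, its restriction followed by orthogonal projection, is $A_{\mathcal V}$.

\subsection{The global phase and the eigenvalue problem}

A common shift of all angles leaves~\eqref{eq:flows} unchanged.
Hence $Ke=0$ for the unit vector
\begin{equation}
e=D_\Sigma^{-1/2}\bigl(\sqrt{D_1},\dots,\sqrt{D_N},0,\dots,0\bigr)^\top,\qquad D_\Sigma=\sum_jD_j .
\end{equation}
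The \emph{non-trivial eigenvalues} are the $3N-1$ roots of the real polynomial $p(\mu)=\mu^{-1}\det Q(\mu)$, whose leading coefficient is positive.
The equilibrium is \emph{linearly stable} if all of them have negative real part, and \emph{unstable} if one has positive real part.

Let $\Pi=1-ee^\top$ be the projector onto $\W=e^\perp$.
We decompose
\begin{equation}\label{eq:split}
K=S+R+eg^\top,\qquad S^\top=S,\quad R^\top=-R,\quad Se=Re=0,\quad g\in\W ,
\end{equation}
where $S+R=\Pi K\Pi$ and
\begin{equation}\label{eq:g}
g=K^\top e=D_\Sigma^{-1/2}\Phi^{-1/2}\nabla P_L .
\end{equation}
In the original variables, $S$ is positive definite on $\W$ exactly when $\Xi_H$ is negative definite on
\begin{equation}\label{eq:subspace}
\mathcal D_D=\Bigl\{(\xi,\epsilon):\ \sum_jD_j\xi_j=0\Bigr\}.
\end{equation}
Damping weights of this kind also appear in Refs.~\onlinecite{Doerfler,Ishizaki}.

Put $\bar\tau=e^\top\Theta e$ and $h=\Pi\Theta e$.
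Then $|h|^2=\sum_jD_j(\tau_j-\bar\tau)^2/D_\Sigma$ is a weighted variance of the $\tau_j$.
Three numbers will control the analysis:
\begin{equation}
\tau=\max_j\tau_j,\qquad \rho=\|R\|,\qquad \chi=|h|\,|g| .
\end{equation}
If the inertia is proportional to the damping, then $\chi=0$ however large the losses are.

The next lemma, like Lemma~\ref{lem:hopf} below, uses only the form~\eqref{eq:split} and the fact that $\Theta$ is diagonal with entries in $[0,\tau]$.

\begin{lemma}\label{lem:basic}
One has
\begin{equation}\label{eq:block}
p(\mu)=\det\begin{pmatrix}1+\mu\bar\tau&(g+\mu^2h)^\top\\ \mu h&(\mu^2\Theta+\mu+S+R)_\W\end{pmatrix},
\end{equation}
and in particular $p(0)=\det(S+R)_\W$.
Every root of $p$ with $\Re\mu\ge0$ satisfies $|\mu|\le\|K\|$.
\end{lemma}
\begin{proof}
Write $Q(\mu)$ in the splitting $\mathbb Re\oplus\W$ and divide its first column by $\mu$.
This gives~\eqref{eq:block}.
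If $Q(\mu)x=0$ and $\Re\mu\ge0$, then $|Kx|=|\mu|\,|(1+\mu\Theta)x|\ge|\mu|\,|x|$.
\end{proof}

\section{Analytic stability results}\label{sec:IV}

\subsection{The lossless case}

For $G=0$, the matrix $\Xi$ is the Hessian of
\begin{equation}\label{eq:energy}
\frac12\sum_{j,\ell}B_{j\ell}E_jE_\ell\cos\delta_{j\ell}-\sum_j\frac{E_j^2}{2X_j}.
\end{equation}
Thus $R=0$ and $g=0$.
Stability is then equivalent to positive definiteness of $S$ on $\W$~\cite{Sharafutdinov,Boettcher}.
Any other complement of $e$ would serve equally well, because $e$ is both a left and a right null vector of $K$.
This freedom is lost when $g\neq0$.

\subsection{The lossy case}

The main task is to control eigenvalues on the imaginary axis.
For $0\le\chi<1$ define
\begin{equation}\label{eq:kappa}
k=\frac{1+\chi}{1-\chi},\qquad
\sigma=\frac{\sqrt k\,\tau\rho}{1-\chi^2},\qquad
\kappa=\sqrt k\,\varphi(\sigma),
\end{equation}
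where
\begin{equation}\label{eq:phi}
\varphi(\sigma)=\max_{0\le r\le1}\bigl[r+\sigma(1-r^2)\bigr]
=\begin{cases}1,&\sigma\le\frac12,\\[1mm] \sigma+\dfrac1{4\sigma},&\sigma\ge\frac12 .\end{cases}
\end{equation}
The factor $\kappa$ is at least one, and it is non-decreasing in each of $\tau$, $\rho$ and $\chi$.
It originates in the following inequality for approximate eigenvectors.

\begin{lemma}\label{lem:key}
Let $C$ be real symmetric, $R$ real antisymmetric, $\omega>0$ and $0\le\chi<1$.
Let $z=a+ib\ne0$, with $a$ and $b$ real, satisfy
\begin{equation}\label{eq:approx}
|(C+R+i\omega)z|\le\chi\omega|z| .
\end{equation}
Then $b\neq0$ and
\begin{equation}\label{eq:key}
|Cb|^2+(1-\chi^2)\,\omega^2|b|^2\le k\,|Rb|^2 .
\end{equation}
\end{lemma}
\begin{proof}
Put $u=(C+R)a$, $c=Cb$ and $r=Rb$.
Transposition gives
\begin{equation}\label{eq:transpose}
b^\top u=a^\top(c-r).
\end{equation}
Assumption~\eqref{eq:approx} says that
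\[
Y=|u-\omega b|^2+|c+r+\omega a|^2-\chi^2\omega^2|z|^2
\]
is non-positive.
By~\eqref{eq:transpose},
\[
Y=|u|^2+|c+r|^2+4\omega\,a^\top r+(1-\chi^2)\,\omega^2\bigl(|a|^2+|b|^2\bigr).
\]
If $b=0$, this forces $a=0$, so $b\ne0$.
Expanding the squares and using~\eqref{eq:transpose} once more verifies the identity
\begin{align*}
Y={}&\bigl|u-(1-\chi)\omega b\bigr|^2
+(1-\chi^2)\Bigl|\omega a+\frac{c}{1+\chi}+\frac{r}{1-\chi}\Bigr|^2\\
&+\frac{2\chi}{1+\chi}\Bigl(|c|^2+(1-\chi^2)\,\omega^2|b|^2-k|r|^2\Bigr).
\end{align*}
For $\chi>0$ the last bracket must be non-positive, which is~\eqref{eq:key}.
If~\eqref{eq:approx} holds with $\chi=0$, it holds with every $\chi\in(0,1)$, and we let $\chi\to0$.
\end{proof}

An eigenvector of the grid becomes such an approximate eigenvector after a suitable shift of the global phase.

\begin{lemma}\label{lem:hopf}
Let $\chi<1$, and suppose that $p$ has a non-zero root on the imaginary axis.
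Then for every $v\in\W$ there is a non-zero $q\in\W$ with $v^\top q=0$ and $|Sq|\le\kappa|Rq|$.
\end{lemma}
\begin{proof}
As $p$ is real, we may take the root to be $\mu=i\omega$ with $\omega>0$.
Let $Q(\mu)x=0$ with $x\ne0$, and put $C=S-\omega^2\Theta$.
Then
\[
(C+R+\mu)x=-(g^\top x)\,e,\qquad (C+R+\mu)e=\mu(1+\mu\bar\tau)\,e+\mu^2h .
\]
Define
\[
z=x+\frac{g^\top x}{\mu(1+\mu\bar\tau)}\,e .
\]
We have $g^\top z=g^\top x$, so $z=0$ would imply $x=0$.
Moreover,
\[
(C+R+\mu)z=\frac{\mu}{1+\mu\bar\tau}\,(g^\top z)\,h .
\]
Since $|1+\mu\bar\tau|\ge1$, the vector $z$ and all its complex multiples satisfy~\eqref{eq:approx}.

Choose a non-zero multiple $a+ib$ with $v^\top b=0$, and put $q=\Pi b$.
Then $v^\top q=0$, $Sq=Sb$ and $Rq=Rb$.
Lemma~\ref{lem:key} gives $Rq\ne0$, so we can normalise $|q|=1$, which implies $|b|\ge1$.
Let $A=\sqrt k\,|Rq|\le\sqrt k\rho$.
By~\eqref{eq:key}, $|Cb|=rA$ for some $r\in[0,1]$, and
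\[
\omega^2|b|\le\omega^2|b|^2\le\frac{A^2(1-r^2)}{1-\chi^2}.
\]
Therefore
\[
|Sq|\le|Cb|+\tau\omega^2|b|\le A\bigl[r+\sigma(1-r^2)\bigr]\le\kappa|Rq| .\qedhere
\]
\end{proof}

Because $v$ is arbitrary in Lemma~\ref{lem:hopf}, one mode can be exempted from all assumptions.
This is what allows the following criterion to hold on both sides of the stability boundary.

\begin{theorem}[Exact stability criterion for lossy grids]\label{thm:main}
Consider an equilibrium of~\eqref{eq:model} with $\chi<1$.
Suppose that $S$ has a unit eigenvector $v\in\W$, with eigenvalue $\lambda$, such that the dominance condition
\begin{equation}\label{eq:dom}
|Sq|>\kappa\,|Rq|\qquad\text{for all non-zero }q\in\U=\W\cap v^\perp
\end{equation}
holds with $\kappa$ from~\eqref{eq:kappa}.
Then $(S+R)_\U$ is invertible.
Define
\begin{equation}\label{eq:Seff}
\Seff=S+\Delta\,vv^\top,\qquad \Delta=(Rv)^\top\bigl[(S+R)_\U\bigr]^{-1}Rv .
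\end{equation}
\begin{itemize}
\item[I.] The Jacobian has no non-zero eigenvalue on the imaginary axis.
\item[II.] Zero is a non-trivial eigenvalue if and only if $\Seff$ is singular on $\W$.
Otherwise, the number of eigenvalues with positive real part equals the number of negative eigenvalues of $\Seff$, both counted with multiplicity.
\item[III.] The equilibrium is linearly stable if and only if $\Seff$ is positive definite on $\W$.
\end{itemize}
\end{theorem}
\begin{proof}
Statement I follows from Lemma~\ref{lem:hopf}.

Note that $Rv\in\U$ and that $S$ maps $\U$ into itself.
For $t\in[0,1]$ and non-zero $q\in\U$, we have $|(S+tR)_\U\,q|\ge|Sq|-|Rq|>0$.
Hence $(S+tR)_\U$ is invertible, and we can define the continuous families
\begin{align*}
\Delta_t&=t^2(Rv)^\top\bigl[(S+tR)_\U\bigr]^{-1}Rv,\qquad S_t=S+(\Delta-\Delta_t)\,vv^\top,\\
p_t(\mu)&=\mu^{-1}\det\bigl(t\mu^2\Theta+\mu+S_t+tR+eg^\top\bigr).
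\end{align*}
Here $p_1=p$, while~\eqref{eq:block} gives $p_0(\mu)=\det(\mu+\Seff)_\W$.
Taking a Schur complement in $\W=\mathbb Rv\oplus\U$ yields
\begin{equation}\label{eq:p0}
p_t(0)=\det\begin{pmatrix}\lambda+\Delta-\Delta_t&-t(Rv)^\top\\ tRv&(S+tR)_\U\end{pmatrix}
=(\lambda+\Delta)\det(S+tR)_\U .
\end{equation}
The eigenvalues of $\Seff$ on $\W$ are $\lambda+\Delta$ and those of the invertible matrix $S_\U$.
This proves the first part of II.

Now let $\lambda+\Delta\ne0$, so that $p_t(0)\neq0$ for every $t$.
The problem defining $p_t$ has the form~\eqref{eq:split}, with parameters $t\tau$, $t\rho$ and $t\chi$.
If $p_t$ had a non-zero imaginary root, Lemma~\ref{lem:hopf} and the monotonicity of $\kappa$ would give a non-zero $q\in\U$ with
\[
|Sq|=|S_tq|\le\kappa t|Rq|,
\]
contradicting~\eqref{eq:dom}.
By Lemma~\ref{lem:basic}, the roots of $p_t$ in the closed right half-plane are bounded uniformly in $t$.
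They therefore lie in the interior of a fixed half-disc, on whose boundary no $p_t$ vanishes.
By the argument principle, their number does not depend on $t$.
At $t=0$ it is the number of negative eigenvalues of $\Seff$.
This proves II, and III follows from I and II.
\end{proof}

Counting roots along a deformation is a standard technique, used for lossless grids in Ref.~\onlinecite{Bacic}.
The additional ingredients here are Lemmata~\ref{lem:key} and~\ref{lem:hopf}, and the term $\Delta-\Delta_t$, which keeps roots away from the origin while $R$ is switched off.
Note that the inertia enters the hypotheses of Theorem~\ref{thm:main}, but not the matrix $\Seff$.

\subsection{General device dynamics}

The criterion is not tied to synchronous machines.
Ba\v{c}i\'c \textit{et al.}~\cite{Bacic} describe inverter-based grids by the zeros of $\det[\mu\Gamma(\mu)+K]$.
The matrix $\Gamma$ is real-rational, has no poles for $\Re\mu\ge0$, and has a uniformly positive definite hermitian part there.
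Their network is lossless, so their $K$ is symmetric.
In this subsection we allow any real $K$ with a unit null vector $e$.
The third-order model corresponds to $\Gamma=1+\mu\Theta$.

Let the orthonormal columns of $U$ span $\W=(\Gamma(0)e)^\perp$, which is a complement of $e$.
Split $U^\top KU=S+R$ into its symmetric and antisymmetric parts, regarded as maps of $\W$, and put $\rho=\|R\|$.
A Schur complement in the basis $(e,U)$ shows that $\det(\mu\Gamma+K)$ is a constant multiple of
\[
\mu\,(e^\top\Gamma e)\,\det\bigl[\mu Z(\mu)+S+R\bigr],\qquad
Z=U^\top\Gamma U-\frac{U^\top\Gamma e\;e^\top(\mu\Gamma+K)U}{\mu\,e^\top\Gamma e}.
\]
Since $U^\top\Gamma(0)e=0$ and $\Re(e^\top\Gamma e)>0$, the matrix $Z$ has no poles for $\Re\mu\ge0$.
The non-trivial eigenvalues in this half-plane are the zeros of the last factor, and stability means that there are none.

\begin{theorem}\label{thm:devices}
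Suppose that $Z+Z^\dagger\succeq2\zeta>0$ for $\Re\mu\ge0$, and let $\bar\zeta=\max_{|\omega|\le\rho/\zeta}\|Z(i\omega)\|$.
If~\eqref{eq:dom} holds with $\kappa=1+2\bar\zeta/\zeta$ for a unit eigenvector $v$ of $S$, then statements I--III of Theorem~\ref{thm:main} hold.
\end{theorem}
\begin{proof}
Take $S_t$ as before and put $Z_t=tZ+(1-t)\zeta$.
Since $\zeta\le\bar\zeta$, the matrix $Z_t$ obeys the same two bounds as $Z$.
Let $f_t(\mu)=\det(\mu Z_t+S_t+tR)$.
Then $f_0(\mu)=\det(\zeta\mu+\Seff)$, and $f_t(0)$ is given by~\eqref{eq:p0}.
Zeros with $\Re\mu\ge0$ satisfy $\zeta|\mu|\le\|S_t+tR\|$.

Suppose that $(i\omega Z_t(i\omega)+S_t+tR)y=0$ with $\omega>0$ and $y=a+iq\neq0$.
Choose the phase of $y$ so that $v^\top q=0$.
Multiplying by $y^\dagger$ and taking imaginary parts gives
\[
\zeta\omega|y|^2\le2|a|\,|Rq|\le\rho|y|^2 .
\]
Hence $q\ne0$, $\omega\le\rho/\zeta$ and $\omega|y|\le2|Rq|/\zeta$.
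The imaginary part of the eigenvalue equation itself gives $|Sq|\le|Rq|+\bar\zeta\omega|y|\le\kappa|Rq|$, contradicting~\eqref{eq:dom}.
The argument principle now applies as in Theorem~\ref{thm:main}.
\end{proof}

If $K$ is symmetric, then $R=0$, and $Z$ inherits uniform positivity as a Schur complement of $\Gamma$ in the basis $(e,U)$.
Condition~\eqref{eq:dom} can then fail only if $S$ is singular, in which case zero is a non-trivial eigenvalue.
Thus one recovers the lossless criterion of Ref.~\onlinecite{Bacic}, Theorem~1.
We now return to the third-order model.

\section{Explicit stability criteria}\label{sec:V}

\subsection{A spectral gap condition}

Let $s_1\le s_2\le\dots\le s_{2N-1}$ be the eigenvalues of $S$ on $\W$.
A subscript $[j]$ denotes deletion of the $j$-th row and column.

\begin{cor}\label{cor:gap}
Let $\chi<1$.
If at most one of the $s_i$ lies in $[-\kappa\rho,\kappa\rho]$, then Theorem~\ref{thm:main} applies.
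In particular, let $s_2>\kappa\rho$ and let $v$ belong to $s_1$.
Then
\begin{equation}\label{eq:Deltabound}
0\le\Delta\le\rho^2/s_2,
\end{equation}
and linear stability is equivalent to each of the conditions
\begin{equation}\label{eq:scalar}
s_1+\Delta>0,\qquad\qquad \sum_{j=1}^ND_j\det(-\Xi)_{[j]}>0 .
\end{equation}
\end{cor}
\begin{proof}
Let $v$ belong to the exceptional eigenvalue, or be any eigenvector if there is none.
Then $|Sq|>\kappa\rho|q|\ge\kappa|Rq|$ for non-zero $q\in\U$.

Now let $v$ belong to $s_1$ and assume only $s_2>0$.
The matrix $(S+R)_\U$ has a positive definite symmetric part, and hence a positive determinant.
For $w=[(S+R)_\U]^{-1}Rv$ we find $s_2|w|^2\le w^\top Sw=\Delta\le\rho|w|$, which gives~\eqref{eq:Deltabound}.
By~\eqref{eq:p0}, $p(0)$ has the sign of $s_1+\Delta$.

Finally, $p(0)=\sum_{i=1}^{2N}\det K_{[i]}$.
The terms with $i>N$ vanish, since $e$ with its $i$-th entry deleted is a null vector of $K_{[i]}$.
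The other terms equal $D_i\det(-\Xi)_{[i]}/\det\Phi$.
For $s_2>\kappa\rho$, statement III completes the proof.
\end{proof}

Under this gap condition, negative definiteness of $\Xi_H$ on $\mathcal D_D$ guarantees stability with no safety margin at all, since the correction $\Delta$ can only help.
The sum in~\eqref{eq:scalar} is the counterpart of the static indicator of Ishizaki \textit{et al.}~\cite{Ishizaki}.
Corollary~\ref{cor:gap} gives a range in which its sign decides dynamic stability.

\subsection{Bounds in terms of the conductances}

\begin{cor}\label{cor:G}
With $m=\max_j\max\{E_j^2/D_j,\;X_j/T_j\}$, one has
\begin{equation}
\rho\le m\|G\|,\qquad \chi\le2|h|\sqrt{m/D_\Sigma}\;|GV| .
\end{equation}
These bounds may replace $\rho$ and $\chi$ in the hypotheses of Theorem~\ref{thm:main} and Corollary~\ref{cor:gap}.
\end{cor}
\begin{proof}
The Hessian of~\eqref{eq:energy} does not contribute to $\Xi_A$.
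Differentiating the remaining terms of~\eqref{eq:flows} gives
\[
\Xi_A=-\mathcal E\begin{pmatrix}G^s&G^c\\-G^c&G^s\end{pmatrix}\mathcal E,\qquad
\mathcal E=\diag(E_1,\dots,E_N,1,\dots,1),
\]
with $G^s_{j\ell}=G_{j\ell}\sin\delta_{j\ell}$ and $G^c_{j\ell}=G_{j\ell}\cos\delta_{j\ell}$.
The middle factor is the real form of the complex matrix with entries $-iG_{j\ell}\exp(i\delta_{j\ell})$, so its norm is $\|G\|$.
As $\|\mathcal E\Phi^{-1/2}\|^2=m$, the bound on $\rho$ follows.

To first order, a perturbation $x$ changes $V$ by a vector of length $|\mathcal Ex|$.
Thus $|x^\top\nabla P_L|\le2|GV|\,|\mathcal Ex|$, and~\eqref{eq:g} gives the bound on $\chi$.
The last claim follows from the monotonicity of $\kappa$.
\end{proof}

In particular, take a lossless equilibrium at which $S$ has at most one zero eigenvalue on $\W$.
By continuity, the exact criterion applies to all nearby equilibria with sufficiently small $G$, whatever the inertia and damping.

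\subsection{Angle vs.\ voltage stability}

The decomposition used in Refs.~\onlinecite{Sharafutdinov,Boettcher} now holds without approximation.
Split $\W$ into its angle part, of dimension $N-1$, and its voltage part, of dimension $N$, and write
\[
(\Seff)_\W=\begin{pmatrix}S_\delta&S_c^\top\\ S_c&S_E\end{pmatrix}.
\]

\begin{cor}\label{cor:schur}
Under the hypotheses of Theorem~\ref{thm:main}, linear stability is equivalent to each of the following.
\begin{itemize}
\item[I.] The matrices $S_\delta$ and $S_E-S_cS_\delta^{-1}S_c^\top$ are positive definite.
\item[II.] The matrices $S_E$ and $S_\delta-S_c^\top S_E^{-1}S_c$ are positive definite.
\end{itemize}
\end{cor}
\begin{proof}
A symmetric block matrix is positive definite if and only if a diagonal block and its Schur complement are.
Apply this to statement III of Theorem~\ref{thm:main}.
\end{proof}

\subsection{Criteria without the dominance condition}

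If the hypotheses of Theorem~\ref{thm:main} fail, the hermitian test can still be used with margins that are quadratic in $R$ and $g$.
Sufficient conditions of this type are classical for mechanical systems with circulatory forces~\cite{Kliem,Pommer}.
We adapt the usual multiplier argument to the presence of the phase mode.

\begin{lemma}\label{lem:margin}
An equilibrium is linearly stable if $S-\tau(R^\top R+gg^\top)$ is positive definite on $\W$, and thus if $s_1>\tau(\rho^2+|g|^2)$.
It is unstable if $s_2>0$ and $s_1<-\rho^2/s_2$.
\end{lemma}
\begin{proof}
In the second case, the proof of Corollary~\ref{cor:gap} gives $p(0)<0$, so $p$ has a positive root.

In the first case $S_\W$ is positive definite, so $p(0)\ne0$.
Suppose that $Q(\mu)x=0$ with $x\neq0$, $\mu\ne0$ and $\alpha=\Re\mu\ge0$.
Put $y=\Pi x$, $w=\mu x$ and $F=R+eg^\top$, so that $\mu\Theta w+w+Sy+Fy=0$.
Multiply by $(y+2\tau w)^\dagger$ and take real parts.
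Using $\Re(y^\dagger Fy)=0$ and $\mu=2\alpha-\bar\mu$, we obtain
\begin{align*}
0={}&\alpha\bigl[\,|y|^2+2\Re(y^\dagger\Theta w)+2\tau\,w^\dagger\Theta w+2\tau\,y^\dagger Sy\,\bigr]\\
&+y^\dagger Sy+2\tau|w|^2-\Re(w^\dagger\Pi\Theta w)+2\tau\Re(w^\dagger Fy).
\end{align*}
The bracket is at least $|y+\Theta w|^2$, because $\Theta^2\preceq\tau\Theta$.
The second line is at least
\[
y^\dagger Sy-\tau|Fy|^2+\tau\bigl(|w|-|Fy|\bigr)^2 .
\]
Since $F^\top F=R^\top R+gg^\top$, this is positive for $y\ne0$.
For $y=0$ it equals $\tau|w|^2>0$.
Both cases give a contradiction.
\end{proof}

\section{Analysis of model systems}\label{sec:VI}

We now test the results on two small systems that can be treated analytically.
In both we prescribe the angles, set $E_j=1$, and choose $P^m_j$ and $E^f_j$ so that this state is an equilibrium.
All machines share the values $X_j=X$ and $T_j=T$, and the rows of $B$ and $G$ sum to zero.

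\subsection{Two machines: the choice of the subspace}

Let $B_{12}=1$ and $G_{12}=-\eta$ with $\eta\ge0$.
Write $c=\cos\delta_{12}$, $s=\sin\delta_{12}$ and $\beta=(D_2-D_1)/(D_1+D_2)$.
A basis of $\mathcal D_D$ is
\[
\tfrac1{\sqrt2}(1+\beta,\,\beta-1,\,0,\,0)^\top,\qquad \tfrac1{\sqrt2}(0,0,1,1)^\top,\qquad \tfrac1{\sqrt2}(0,0,1,-1)^\top .
\]
In this basis, the bilinear form of $-\Xi$ has the matrix
\begin{equation}\label{eq:two}
\begin{pmatrix}
2c+2\beta\eta s&2s+2\beta\eta(1-c)&2\eta\\
2s&X^{-1}+1-c&\eta s\\
-2\eta c&-\eta s&X^{-1}+1+c
\end{pmatrix},
\end{equation}
which is congruent to $(S+R)_\W$.
Whenever $\chi<1$ and $s_2>\kappa\rho$, stability is therefore equivalent to a positive determinant of~\eqref{eq:two}.

For identical machines we have $\chi=0$, and the voltage block shows that $s_2\ge1/T$.
Furthermore,
\[
\rho^2=\eta^2\bigl[(1+c)^2X/(D_1T)+s^2X^2/T^2\bigr].
\]
Take the machine constants $D_j=0.2$, $M_j=1$ and $T=2$ of Ref.~\onlinecite{Boettcher}.
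Then $\kappa\rho<1/T$ means $\rho<0.3$, and $\rho^2\le10\eta^2X$ for $X\le10$.
For such $X$, the criterion is exact at every angle as soon as $\eta^2X<0.009$.

For unequal damping, take $\delta_{12}=\pi/3$ and $X^{-1}=5/2+\varepsilon$.
At $\varepsilon=\eta=0$ the matrix~\eqref{eq:two} has eigenvalues $0,4,4$, so Corollary~\ref{cor:gap} applies for small $\varepsilon$ and $\eta$.
The determinants of~\eqref{eq:two} and of its symmetric part both equal
\begin{equation}
4\bigl(\varepsilon+2\sqrt3\,\beta\eta\bigr)+O(\varepsilon^2+\eta^2).
\end{equation}
The stability boundary thus lies at $\varepsilon=-2\sqrt3\beta\eta+O(\eta^2)$.

Lemma~5 of Ref.~\onlinecite{Boettcher} tests $\Xi_H$ on the subspace $\xi_1+\xi_2=0$.
This amounts to setting $\beta=0$ in~\eqref{eq:two}, and places the boundary at $\varepsilon=O(\eta^2)$.
For $\beta\ne0$ and $\varepsilon=-\sqrt3\beta\eta$, that test gives the wrong answer for all sufficiently small $\eta>0$.
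It accepts an unstable equilibrium if $\beta<0$ and rejects a stable one if $\beta>0$.
The reason is that the critical eigenvalue meets the trivial one at the boundary, where perturbation theory for simple eigenvalues does not apply.

\subsection{Three machines: optimality of the constants}

\begin{theorem}\label{thm:sharp}
Let $\tau_0>0$, $\chi_0\ge0$ and $\kappa'>0$ satisfy one of the following:
\begin{itemize}
\item[(a)] $\chi_0=0$ and $\kappa'<\varphi(\tau_0)$;
\item[(b)] $0<\chi_0<1$ and $\kappa'<\sqrt{(1+\chi_0)/(1-\chi_0)}$;
\item[(c)] $\chi_0\ge1$.
\end{itemize}
Then there are equilibria of three-machine grids, with $B_{j\ell}>0>G_{j\ell}$ for $j\ne\ell$ and with $(\tau\rho,\chi)$ arbitrarily close to $(\tau_0,\chi_0)$, that are unstable although~\eqref{eq:dom} holds with $\kappa'$ in place of $\kappa$ and $\Seff$ is positive definite on $\W$.
They become stable when all inertias are multiplied by a sufficiently small factor.
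In case (a) one can take $\chi=0$.
\end{theorem}
\begin{proof}
\emph{Realising a prescribed angle block.}
Let $D_j=1$, and regard $e=(1,1,1)^\top/\sqrt3$, $g$ and $h$ as vectors in $\mathbb R^3$.
Let $L_0$ be any linear map of the plane $e^\perp$, extended by $L_0e=0$.
Put
\[
L=L_0+eg^\top,\qquad g=\gamma\hat g,\qquad \hat g=(3,-1,-2)^\top/\sqrt{14}.
\]
Fix the angles $\delta=(5\pi/6,\pi/6,0)$, and for $j\neq\ell$ set
\[
B_{j\ell}=-\frac{L_{j\ell}+L_{\ell j}}{2\cos\delta_{j\ell}},\qquad
G_{j\ell}=\frac{L_{j\ell}-L_{\ell j}}{2\sin\delta_{j\ell}} .
\]
Then~\eqref{eq:flows} gives $\partial P/\partial\delta=L$.
For large $\gamma$, the signs of $B_{j\ell}$ and $G_{j\ell}$ are those of $-(\hat g_j+\hat g_\ell)/\cos\delta_{j\ell}$ and $(\hat g_\ell-\hat g_j)/\sin\delta_{j\ell}$.
For all three pairs, the former is positive and the latter negative.

\emph{Reduction to the angle block.}
In each case we shall choose $L_0$, a large $\gamma$ and the inertias so that:
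\begin{itemize}
\item[(i)] $\tau=\tau_0$ and $|h|\,|g|=\chi_0$;
\item[(ii)] the antisymmetric part of $L_0$ has norm one, and its symmetric part has eigenvalues $s_1<s_2$ on the plane, with $s_2>\kappa'$;
\item[(iii)] $L_0$ has positive trace and determinant on the plane;
\item[(iv)] $\det(\mu^2M+\mu+L)$ has a root with positive real part.
\end{itemize}
This suffices.
Indeed, fix $T<1/s_2$ and let $X\to0$.
Then $K\to\diag(L,T^{-1},T^{-1},T^{-1})$.
In the limit, $\rho=1$, and (ii) gives~\eqref{eq:dom} with the factor $\kappa'$ and with $v$ belonging to the simple eigenvalue $s_1$.
By (iii) and~\eqref{eq:p0}, $\Seff$ is positive definite on $\W$.
By (iii) also, all eigenvalues of $(S+R)_\W$ have positive real part.
By (iv), $p$ has a root with positive real part.
These properties are open, so they persist for small $X>0$.

If the inertias are now scaled to zero, $p$ converges to $\det(\mu+S+R)_\W$, which has no root with $\Re\mu\ge0$.
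Such roots of $p$ remain bounded by Lemma~\ref{lem:basic}, so there are none for small inertias.

\emph{Case (a).}
Set $M_j=\tau_0$, so that $h=0$.
By~\eqref{eq:phi}, there are $r\in(0,1)$ and $\alpha$ with $0<\alpha<\tau_0(1-r^2)$ and $\alpha+r>\kappa'$.
In an orthonormal basis of the plane, take
\[
L_0=\begin{pmatrix}\alpha-r&-1\\1&\alpha+r\end{pmatrix}.
\]
Its eigenvalues are $\alpha\pm i\sqrt{1-r^2}$, so (i)--(iii) hold.
The determinant in (iv) has the factor $\tau_0\mu^2+\mu+\alpha+i\sqrt{1-r^2}$, with discriminant $d=1-4\tau_0(\alpha+i\sqrt{1-r^2})$.
This factor has a root with positive real part if $\Re\sqrt d>1$, that is, if $|d|>1+4\tau_0\alpha$.
Squaring turns this into $\tau_0(1-r^2)>\alpha$, which proves (iv).

\emph{Cases (b) and (c).}
Since $\cot^2(\theta/2)=(1+\cos\theta)/(1-\cos\theta)$, there is a $\theta\in(0,\pi/2)$ with $\cos\theta<\chi_0$ and $\cot(\theta/2)>\kappa'$.
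Let $\hat h$ be a unit vector in the plane with $\hat g^\top\hat h=\cos\theta$, and define on the plane
\[
L_0=\frac{2}{\sin\theta}\bigl(\cos\theta-\hat g\hat h^\top\bigr)+\varepsilon,\qquad 0\le\varepsilon\le1 .
\]
Put $h=(\chi_0/\gamma)\hat h$ and $M_j=\bar\tau+\sqrt3\,h_j$, with $\bar\tau$ chosen so that $\max_jM_j=\tau_0$.
Fix $\gamma$ so large that all $M_j$ are positive and the sign conditions hold for every $\varepsilon\in[0,1]$.
Then (i) holds.

The antisymmetric part of $L_0$ has norm one.
Its symmetric part has eigenvalues $\varepsilon-\tan(\theta/2)$ and $\varepsilon+\cot(\theta/2)$, which gives (ii).
The eigenvalues of $L_0$ are $\varepsilon$ and $\varepsilon+2\cot\theta$, so (iii) holds for $\varepsilon>0$.

At $\varepsilon=0$, the adjugate is $\adj L_0=2\hat g\hat h^\top/\sin\theta$.
Let $f(\mu)=\mu^{-1}\det(\mu^2M+\mu+L)$.
Expanding~\eqref{eq:block} gives $f(0)=0$ and
\[
f'(0)=\operatorname{tr}L_0-g^\top(\adj L_0)\,h=\frac{2(\cos\theta-\chi_0)}{\sin\theta}<0 .
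\]
Thus $f$ is negative at some $\mu>0$, and it remains so for small $\varepsilon>0$.
As $f(\mu)\to+\infty$ for $\mu\to\infty$, it has a positive root.
This proves (iv).
\end{proof}

By (a) and (b), the factor~\eqref{eq:kappa} is best possible whenever $\chi=0$ or $\sigma\le1/2$.
By (c), no finite factor works for $\chi>1$.
A different choice of $\Seff$ cannot help as long as it is independent of the inertia, because stability in these examples changes with the inertia alone.
The examples are extremal, with small $X$ and angle differences above $\pi/2$, so narrower classes of grids may admit smaller factors.

\section{Conclusion}\label{sec:VII}

This article gave a necessary and sufficient stability criterion for the third-order model at finite losses, valid when $\chi<1$ and the dominance condition~\eqref{eq:dom} holds.
It differs from the leading-order criterion in two respects.
The hermitian part of the reduced Jacobian is restricted to the damping-weighted subspace~\eqref{eq:subspace}, which matters at first order.
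It is also corrected by the rank-one term~\eqref{eq:Seff}, which accounts for all higher orders.
With these changes, the decomposition into angle and voltage conditions is exact.

Some hypothesis is unavoidable, since the stability of a lossy grid can depend on the inertia.
The threshold for $\chi$ is optimal, and so is the dominance factor when $\chi=0$ or $\sigma\le1/2$.
We have not determined the best factor when both $\chi>0$ and $\sigma>1/2$, nor for the general devices of Theorem~\ref{thm:devices}.
Weakly damped grids with large losses, and equilibria at which several modes soften together, may violate the hypotheses.
For them, Lemma~\ref{lem:margin} provides separate conditions for stability and for instability.

\end{document}
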